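# A short derivation of tensor train formulae for functions of a sum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $H$ be defined on a set closed under addition, and let $H(x+y)$ have finite separation rank $r$. A theorem of Oseledets gives an explicit functional tensor train for $H(x_1+\dots+x_d)$ with ranks at most $r$. We derive it by solving one $r\times r$ linear system, with no skeleton decomposition and no space of shifts of $H$, and we correct a transposition in the printed middle core. The formulae for the sine, for polynomials and for the quantics format follow.

## 1. Introduction

This note gives a short, self-contained proof of the main theorem of [1] (Theorem 5 there). The theorem concerns *Hankel functions*

$$f(x_1,\dots,x_d)=H(x_1+\dots+x_d). \tag{1}$$

It assumes that two variables can be separated exactly,

$$H(x+y)=u(x)\,v(y), \tag{2}$$

where $u(x)$ is a row and $v(y)$ is a column, both of the least possible length $r$. It concludes that all $d$ variables can be separated in the *tensor train* (TT) format [2] with ranks at most $r$. Given a nonsingular $r\times r$ sample of $H(x+y)$, it also expresses the cores through values of $H$.

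We know of two earlier routes to this result. The proof in [1] quotes the functional skeleton decomposition [3], which supplies two sets of nodes and an interpolation formula for $H(x+y)$. That formula is then applied to one variable after another.

The second route is the realization theorem of Carlyle and Paz [4] and Fliess [5], with numbers in place of letters. The most concise account we know is Kiefer's [6, Section 4]. One selects a basis among the columns of the infinite Hankel matrix, that is, among the shifts of $H$. Transition matrices are defined by expanding further shifts in this basis, checked by induction, and identified from a nonsingular block. Spectral learning [7] recovers such matrices from an arbitrary rank factorization, and its relation to tensor trains is described in [8].

Both routes begin by expressing every shift of $H$ through $r$ chosen shifts. We omit this stage. The factors in (2) can already serve as the first and last cores, and the middle core comes from one linear system, equation (4) below. The skeleton formula is not used, and it reappears as the case $d=2$ of the result.

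Equation (4) is obtained by grouping a sum of three terms in two ways, and this device is not new. It is standard for the Levi-Civita functional equation [9, 10], which is (2), and it also occurs in [1] and [6]. Our contribution is only the shorter derivation that results from applying it directly to the given factors. Since the earlier proofs are short too, the saving is modest in absolute terms.

Section 2.3 contains the whole proof. Section 3 treats the *quantics* (QTT) format [11, 12], in which ranks were bounded by Khoromskij [12] for the sine and by Grasedyck [13] for polynomials. All decompositions below are exact. The approximate estimate for rational functions in [1] is not considered.

## 2. Functional TT-decomposition of functions of a sum

### 2.1. Functional TT-decomposition and separation rank

Let $d\geqslant2$. As in [1], a *functional TT-decomposition* (FTT) is an identity

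$$f(x_1,\dots,x_d)=g_1(x_1)\,G_2(x_2)\cdots G_{d-1}(x_{d-1})\,g_d(x_d), \tag{3}$$

where the cores $g_1$, $G_k$ and $g_d$ have sizes $1\times r_1$, $r_{k-1}\times r_k$ and $r_{d-1}\times1$. The numbers $r_k$ are its *ranks*.

The function $H$ is real or complex valued, and no regularity is assumed. Theorem 5 of [1] names no domain, but it adds nodes and variables freely. Accordingly, all variables and nodes range over a set $D\subseteq\mathbb R$ closed under addition, for example $\mathbb R$ itself. Remark 2 covers other domains.

The *separation rank* of $H(x+y)$ is the least length $r$ for which (2) holds on $D\times D$. We assume $r\geqslant1$, since otherwise $f=0$.

### 2.2. FTT for the sine

The idea can be seen for $H(z)=\sin z$, where $u(x)=(\sin x,\ \cos x)$ and $v(y)=(\cos y,\ \sin y)^{\top}$. The entries of $v(x+y)$ are $H(\frac\pi2+x+y)$ and $H(x+y)$, so (2) applies to them as well:

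$$v(x+y)=\begin{pmatrix}u(\frac\pi2+x)\\ u(x)\end{pmatrix}v(y)=R(x)\,v(y),\qquad R(x)=\begin{pmatrix}\cos x&-\sin x\\ \sin x&\cos x\end{pmatrix}.$$

Hence $\sin(x_1+\dots+x_d)=u(x_1)R(x_2)\cdots R(x_{d-1})v(x_d)$, which is Theorem 4 of [1]. The middle core is a stack of shifted copies of $u$. Up to a constant matrix, the same holds in general.

### 2.3. FTT for a general Hankel function

*The train.* For nodes $\widehat y_1,\dots,\widehat y_r$, let $U$ and $W(x)$ be the $r\times r$ matrices whose $i$-th rows are $u(\widehat y_i)$ and $u(\widehat y_i+x)$. Then

$$U\,v(x+y)=W(x)\,v(y), \tag{4}$$

because by (2) the $i$-th entry of each side is $H(\widehat y_i+x+y)$.

The nodes can be chosen with $U$ nonsingular. Otherwise all rows $u(x)$ would lie in a proper subspace, and expanding them in a basis of it would shorten (2). For any such nodes put $G(x)=U^{-1}W(x)$. Then $v(x+y)=G(x)v(y)$, and therefore

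$$f=u(x_1)\,v(x_2+\dots+x_d)=u(x_1)\,G(x_2)\cdots G(x_{d-1})\,v(x_d). \tag{5}$$

*The cores in terms of $H$.* Suppose that nodes are given for which $A=[H(\widehat x_i+\widehat y_j)]_{i,j=1}^r$ is nonsingular. Then $U$ is nonsingular, since $A^{\top}=U\,[\,v(\widehat x_1)\ \cdots\ v(\widehat x_r)\,]$. Replacing $u,v$ by $uU^{-1},Uv$ preserves (2), so we may assume $U=I$, and thus $G=W$. Substituting $x=\widehat y_j$ in (2), and then $y=\widehat x_i$, gives

$$v_j(y)=H(\widehat y_j+y),\qquad \sum_{j=1}^r A_{ij}\,u_j(x)=H(\widehat x_i+x).$$

The first equation gives $v$. The second gives $u$ upon multiplication by $A^{-1}$, and the rows of $G(x)$ are $u(\widehat y_i+x)$. We have proved the following theorem.

**Theorem 1** (Oseledets [1, Theorem 5]). *Let $H$ be defined on a set $D$ closed under addition, let $H(x+y)$ have separation rank $r$, and let $f$ be given by (1).*

1. *The function $f$ has an FTT-decomposition with all ranks at most $r$.*

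2. *If $\widehat x_1,\dots,\widehat x_r,\widehat y_1,\dots,\widehat y_r\in D$ and the matrix $[H(\widehat x_i+\widehat y_j)]$ has an inverse $[M_{ij}]$, then*

$$f=g_1(x_1)\,G(x_2)\cdots G(x_{d-1})\,g_d(x_d), \tag{6}$$

*where*

$$\begin{aligned}
g_1(x)&=\begin{pmatrix}\psi_1(x)&\cdots&\psi_r(x)\end{pmatrix},\qquad \psi_i(x)=\sum_{j=1}^r M_{ij}\,H(\widehat x_j+x),\\
G(x)_{ij}&=\psi_j(x+\widehat y_i),\\
g_d(x)&=\begin{pmatrix}H(\widehat y_1+x)&\cdots&H(\widehat y_r+x)\end{pmatrix}^{\top}.
\end{aligned}$$

**Remark 1.** The preprint [1] prints the transposed core, $G(x)_{ij}=\psi_i(x+\widehat y_j)$. This is a misprint, as the computation preceding it there leads to the order given above. The order matters. For $H(z)=z$, with both sets of nodes equal to $0,1$, we get

$$g_1(x)=\begin{pmatrix}1-x&x\end{pmatrix},\qquad G(x)=\begin{pmatrix}1-x&x\\-x&1+x\end{pmatrix},\qquad g_d(x)=\begin{pmatrix}x\\1+x\end{pmatrix}.$$

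Thus $g_1(0)G(x)g_d(0)=x$, as it should be, while the transposed core gives $-x$.

**Remark 2.** At a given point $(x_1,\dots,x_d)$, the proof of (6) uses (2) only for finitely many pairs. Suppose that (2) is known only on a product $X\times Y$. Then (6) holds, with the same proof, whenever

- $X$ contains $x_1$, all $\widehat y_i$, and all $\widehat y_i+x_k$ with $2\leqslant k\leqslant d-1$;
- $Y$ contains all $\widehat x_j$, and all $x_k+\dots+x_d$ with $2\leqslant k\leqslant d$.

### 2.4. FTT for a polynomial

Formula (5) keeps the given factors $u$ and $v$, so it also yields the monomial form of the polynomial cores. Let $H(z)=\sum_{k=0}^p a_kz^k$ with $a_p\neq0$. By the binomial theorem, (2) holds with

$$u_s(x)=\sum_{k=s}^p a_k\binom ks x^{k-s},\qquad v_s(y)=y^s,\qquad s=0,\dots,p.$$

Since $u_s$ has degree exactly $p-s$, these functions form a basis of the polynomials of degree at most $p$. Hence $U$ is nonsingular for any $p+1$ distinct nodes, and (5) holds. Comparing powers of $y$ in $v(x+y)=G(x)v(y)$ gives

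$$G(x)_{ij}=\begin{cases}\binom ij x^{i-j},& i\geqslant j,\\ 0,& i<j,\end{cases}\qquad i,j=0,\dots,p.$$

This is Theorem 3 of [1].

## 3. Quantics TT-decomposition

Let $H$ be defined on $[a,b]$, and put $h=(b-a)/(2^d-1)$. Indexing the grid values of $H$ by binary digits gives the tensor

$$V(i_1,\dots,i_d)=H\Big(a+h\sum_{k=1}^d2^{k-1}i_k\Big),\qquad i_k\in\{0,1\}.$$

A *QTT-decomposition* is a representation of $V$ in the form (3), with the digits as variables. The next statement is Theorem 8 of [1], with the domains made explicit. Its second part assumes an extension of $H$, because the cores may involve arguments outside $[a,b]$.

**Theorem 2.**

1. *If (2) holds, with factors of length $r$, for all $x\geqslant a$ and $y\geqslant0$ such that $x+y\leqslant b$, then $V$ has a QTT-decomposition with all ranks at most $r$.*

2. *If $H$ extends to $\mathbb R$ so that $H(x+y)$ has separation rank $r$, and nodes are given as in Theorem 1, then $V(i_1,\dots,i_d)$ equals the right-hand side of (6) at $x_k=\frac ad+2^{k-1}i_kh$.*

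**Proof.** Part 2 follows from Theorem 1, since these $x_k$ add up to the grid point.

For part 1 we use (4) with nodes that depend on $k$, so that every argument of $H$ stays in $[a,b]$. Put $z_1=a+i_1h$ and $z_k=2^{k-1}i_kh$ for $k\geqslant2$. Let $t_k=z_k+\dots+z_d$, and let $S_k$ be the set of possible values of $z_1+\dots+z_k$.

For each $k<d$ choose $r$ nodes in $S_k$, with repetitions allowed, such that the values of $u$ at these nodes span all $u(s)$, $s\in S_k$. Let $U_k$ and $W_k$ be the corresponding matrices $U$ and $W$. Then $u(z_1)=g_1(i_1)U_1$ for some row $g_1(i_1)$. For $2\leqslant k\leqslant d-1$ we have $S_{k-1}+z_k\subseteq S_k$, so $W_{k-1}(z_k)=G_k(i_k)U_k$ for some $r\times r$ matrix $G_k(i_k)$. Now (4) reads

$$U_{k-1}\,v(t_k)=G_k(i_k)\,U_k\,v(t_{k+1}),$$

and hence

$$V=u(z_1)\,v(t_2)=g_1(i_1)\,G_2(i_2)\cdots G_{d-1}(i_{d-1})\,\big(U_{d-1}v(z_d)\big).\qquad\blacksquare$$

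The substitution from part 2 also applies to the cores of Sections 2.2 and 2.4. It gives explicit QTT-decompositions with ranks $2$ for the sine and $p+1$ for a polynomial of degree $p$.

## 4. Conclusion

On a domain closed under addition, a shortest exact separation $H(x+y)=u(x)v(y)$ gives a tensor train for $H(x_1+\dots+x_d)$ for every $d\geqslant 2$. Its outer cores are $u$ and $v$, and its middle core is $U^{-1}W(x)$. The interpolation, trigonometric and polynomial formulae of [1] correspond to three choices of the factors $u$ and $v$.
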